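\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\whp}{\emph{whp}}
\DeclareMathOperator{\tr}{tr}

\title{Semi-Asymmetric Edge Coloring: Vizing's Theorem in\\
Randomized Polynomial Time and $\Ot(n)$ Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the semi-asymmetric approach to graph processing, the edges are
read-only and the writable memory is roughly proportional to the number
of vertices. The approach suits problems whose state can be attached to
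vertices. Edge coloring with Vizing's bound of $\Delta+1$ colors appears
to lie at the other extreme, since the classical algorithms store a color
for every edge and revise these colors until the very end.

In this paper, we show that this state is unnecessary. We give a
randomized sequential algorithm that has read-only random access to a
simple graph with $n$ vertices, $m$ edges and maximum degree $\Delta$, and
with high probability outputs a proper $(\Delta+1)$-edge-coloring using
$\Ot(n)$ words of memory and $\Ot(m\sqrt n)$ time. Each edge's color is
written once and never read back. To our knowledge, no earlier
polynomial-time algorithm reached $\Delta+1$ colors on dense graphs with
less than one writable bit per edge.

The algorithm passes the edges through a pool of polylogarithmic degree
and removes finished color classes from the pool. All but $\Ot(m)$ of its
time is spent computing minimum-weight perfect matchings in graphs with
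$\Ot(m/\Delta)$ edges.
\end{abstract}

\section{Introduction}

Large graphs often have far more edges than vertices, and memory that is
large enough to hold the edges can be expensive to write. Dhulipala et
al.~\cite{sage} model this setting by the Parallel Semi-Asymmetric Model
(PSAM). The graph resides in a large memory that supports random reads and
charges $\omega>1$ per write. A small memory holds $O(n)$ words, or
$O(n+m/\log n)$ words in the relaxed model. Their system, Sage, solves
eighteen problems without writing to the large memory, by keeping its
state on the vertices or in one bit per edge. They also point out that
some problems have an output value for every edge, and so seem to require
writes.

Such an output must of course be written once. It is less clear whether
the algorithm must also be able to read and revise it. Edge coloring is a
natural test. Vizing's theorem~\cite{vizing} says that the edges of a
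simple graph can be properly colored with $\Delta+1$ colors, and deciding
whether $\Delta$ colors suffice is NP-hard~\cite{holyer}. Vizing's proof
colors a new edge by recoloring a fan and an alternating path, so no color
is final until the algorithm stops. One can instead cut the graph into
pieces that fit in memory and apply the theorem to each, but this costs an
extra color per piece. There is no room for such a loss. In a clique of
odd order, every one of the $\Delta+1$ color classes must miss exactly one
vertex, and no two classes may miss the same vertex.

This leads to the question that we study:
\begin{center}
\emph{Can Vizing's bound be reached in polynomial time without per-edge state?}
\end{center}
Our main contribution is a positive answer.

\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given the read-only adjacency arrays
of a simple graph with $m=\Omega(n)$ edges, outputs a proper
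$(\Delta+1)$-edge-coloring with high probability. It uses $\Ot(n)$ words
of writable memory, writes the color of each edge once, and never reads
its output. It runs in $\Ot(m\sqrt{m/\Delta})$ time, which is
$\Ot(m\sqrt n)$. All but $\Ot(m)$ of this time is spent on minimum-weight
perfect matchings, in graphs with $\Ot(m/\Delta)$ edges each and $\Ot(m)$
edges in total.
\end{theorem}

Table~\ref{tab:bounds} compares this result with earlier work. Up to
logarithmic factors, the $\Ot(m\sqrt n)$ bound is the one that Gabow et
al.~\cite{gabow85} obtained with unrestricted memory. In the PSAM the work
is $\Ot(m\sqrt n)+O(\omega m)$, where the second term pays for the output.
The algorithm fits in the relaxed model once $m\ge n\log^C n$ for a
suitable constant $C$. We do not obtain near-linear work, low depth, or
the strict bound of $O(n)$ words. The logarithmic factors are large and we
have not optimized them.

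\begin{table}[t]
\centering\small
\caption{Edge coloring of simple graphs. Memory excludes the read-only
input and the write-only output. Rows marked $\dagger$ make a single pass
over the edges, which is a weaker form of access than ours. In the last of
these rows, $\delta>0$ is any constant.}
\label{tab:bounds}
\begin{tabular}{llll}
\toprule
Algorithm & Colors & Time & Memory (words)\\
\midrule
Gabow et al.~\cite{gabow85} & $\Delta+1$ & $\Ot(m\sqrt n)$ & $\Ot(m)$\\
Assadi et al.~\cite{nearlinear} & $\Delta+1$ & $\Ot(m)$ & $\Ot(m)$\\
Simulation of quasi-NC~\cite{workspan} & $\Delta+1$ & quasipolynomial & $\Ot(1)$\\
W-streaming$^\dagger$~\cite{bs,gs} & $O(\Delta)$ & -- & $\Ot(n\sqrt\Delta)$\\
W-streaming$^\dagger$~\cite{ccz} & $\Ot(\Delta^{4/3+\delta})$ & -- & $\Ot(n)$\\
\midrule
This paper & $\Delta+1$ & $\Ot(m\sqrt n)$ & $\Ot(n)$\\
\bottomrule
\end{tabular}
\end{table}

To prove the theorem, we pad every vertex to degree $\Delta+1$ with
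one-ended edges, so that a color class becomes a perfect matching. We then
read the edges in small batches and keep only the edges that have been
read but not yet colored. The difficulty is to ensure that this pool
always contains a perfect matching, down to the very last color. Our
solution has three parts.
\begin{enumerate}[label=(\textbf{\arabic*}),itemsep=1pt]
\item A batching procedure that partitions a well-connected regular graph
into sparse, nearly regular spectral approximations of itself. It takes
near-linear time and stores nothing per edge.
\item A peeling procedure that, for such a graph with slack in its odd
cuts, removes perfect matchings from the pool without using up that slack.
\item A decomposition that reduces every simple graph of large enough
degree to graphs of this kind. It also sets aside a sparse bipartite
subgraph, which allows K\H{o}nig's theorem to supply the last colors.
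\end{enumerate}

\section{Preliminaries}

\myparagraph{Graph Notation and Cost Model}
The input $G$ is simple, and a word has $O(\log n)$ bits. We write
$r=\Delta+1$ and $\lambda=\lceil\log_2 n\rceil$, and assume that $n$ is
sufficiently large. The notation $\Ot$ hides powers of $\lambda$, and
\whp{} means with probability $1-n^{-c}$ for any prescribed constant $c$.
Both refer to the original $n$, even when we work in a smaller graph. We
fix
\[
\gamma=c_1/\lambda,\qquad \eps=c_2\gamma
\]
for sufficiently small constants $c_1,c_2>0$. We make only polynomially
many assertions \whp{}. In martingale arguments, the process is stopped
when one of them first fails.

\myparagraph{Networks}
A \emph{network} is a loopless multigraph that may also have
\emph{half-edges}, which have only one end. We write $V$ for its vertex
set and $N=|V|$. A half-edge counts as an edge and contributes one to the
degree of its end. The set $\delta(X)$ consists of the edges with exactly
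one end in $X$, including the half-edges in $X$. A \emph{perfect matching}
is a set of edges covering every vertex exactly once, and a
\emph{factorization} is a partition of the edges into perfect matchings.
Subnetworks are spanning. A subnetwork is \emph{bipartite} if its
two-ended edges form a bipartite graph.

A network is \emph{closed} if it has no half-edges and $N$ is even. A set
$X$ of odd size is \emph{proper} unless $|X|=1$, or the network is closed
and $|V\setminus X|=1$. For subnetworks, this term refers to the ambient
network.

An $R$-regular subnetwork is given by \emph{slot lists} if every vertex
has a list of the same length, a power of two between $R$ and $4R$, in
which any slot can be read in $\Ot(1)$ time. A slot is blank or holds an
edge at that vertex, and every edge occupies exactly one slot overall.

\myparagraph{Matrices}
For $e=uv$ let $a_e=\one_u+\one_v$ and $b_e=\one_u-\one_v$. For a
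half-edge at $v$ let $a_e=b_e=\one_v$. Let $M_e$ be the block-diagonal
matrix $a_ea_e^\top\oplus b_eb_e^\top$. For edge weights $w$, define
\[
Aw=\sum_e w_ea_e,\qquad Q(w)=\sum_e w_ea_ea_e^\top,\qquad
M(w)=\sum_e w_eM_e .
\]
We identify an edge set with its indicator vector. Thus $Aw$ is the vector
of weighted degrees, the first block of $M(w)$ is $Q(w)$, and the
quadratic form of the second block at $\one_X$ is $w(\delta(X))$. A
\emph{weighting} has nonnegative weights. For $Z\succeq0$, we write
$Y=Y'\pm tZ$ to mean $-tZ\preceq Y-Y'\preceq tZ$. To \emph{normalize by
$Z$} is to multiply on both sides by $(Z^+)^{1/2}$, where $Z^+$ is the
pseudoinverse.

\myparagraph{Primitives}
We use the following known results.
\begin{enumerate}[label=(P\arabic*),itemsep=2pt]
\item\label{p:edmonds}
If $x\ge0$, $Ax=\one$, and $x(\delta(X))\ge1$ for every proper odd set
$X$, then $x$ is a convex combination of perfect matchings. Indeed, the
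other odd sets have $x(\delta(X))=1$, so every odd $X$ spans two-ended
weight at most $(|X|-1)/2$. Apply Edmonds' matching polytope
theorem~\cite{edmonds} to the two-ended edges, and cover unmatched
vertices by half-edges in proportion to $x$.

\item\label{p:matching}
A minimum-weight perfect matching in a graph with $s$ edges and integer
weights of size $n^{O(1)}$ can be found in $\Ot(s^{3/2})$ time and $O(s)$
words~\cite{gt}. For a network, take two copies and replace each pair of
corresponding half-edges by an edge of twice the weight. We refer to one
such computation on $\Ot(N)$ edges as a \emph{matching call}.

\item\label{p:mwu}
Suppose that a network has $\Ot(N)$ edges and that some convex combination
of its perfect matchings satisfies given bounds
$0\le l_e\le x_e\le u_e\le1$. Multiplicative weights~\cite{ahk} finds,
with $O(\lambda/\theta^2)$ matching calls, a list of that many perfect
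matchings whose average violates each bound by at most $\theta$.

\item\label{p:conc}
Let $Y_i$ be random symmetric matrices of dimension $n^{O(1)}$. If they
are independent and centered, with $\|Y_i\|\le b$ and
$\|\sum_i\mathbb{E}Y_i^2\|\le s^2$, then $\|\sum_iY_i\|=O(s\sqrt t+bt)$
with probability $1-n^{O(1)}e^{-t}$ (matrix Bernstein). If they are
martingale differences with $Y_i^2\preceq B_i$ for fixed $B_i$, then
$\|\sum_iY_i\|^2=O(\lambda\|\sum_iB_i\|)$ \whp{} (matrix Azuma).
See~\cite{tropp}.

\item\label{p:sdd}
Consider a stream of weighted terms $vv^\top$, where $v\in\{0,\pm1\}^V$
has at most two nonzero entries. Their sum is diagonally dominant. A
constant-factor spectral approximation of it with $\Ot(N)$ entries can be
computed in near-linear time and $\Ot(N)$ words~\cite{kl}. Linear systems
in the approximation can be solved to inverse-polynomial accuracy in
$\Ot(N)$ time~\cite{st}. Both statements hold \whp{} and use the usual
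reduction to Laplacians.
\end{enumerate}

\section{Robust Subnetworks}

\subsection{Definitions}

We need a property that guarantees a perfect matching and survives
sampling.

\begin{definition}
A weighting $p$ is \emph{flat} if $M_e\preceq100M(p)$ for every edge $e$
in its support. An $R$-regular subnetwork $H$ is \emph{robust} if $p=H/R$
is flat and $p(\delta(X))\ge1+\gamma/2$ for every proper odd set $X$.
\end{definition}

Sampling also disturbs degrees. Small errors at individual vertices can
add up across a sparse cut, so we measure a degree error
$g\in\mathbb{R}^V$ relative to a weighting $p$:
\[
\|g\|_p=\inf\bigl\{t\ge0:\ |\ip{g}{y}|\le t\,y^\top Q(p)y
\text{ for all }y\in\{-1,0,1\}^V\bigr\}.
\]
This quantity satisfies the triangle inequality. If $Q(w)\succeq cQ(p)$,
then $\|g\|_w\le\|g\|_p/c$. Since $\ip{a_e}{y}$ is an integer, we have
$|\ip{a_e}{y}|\le\ip{a_e}{y}^2$, and therefore
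\begin{equation}\label{eq:flow}
\|Q(p)\phi\|_p\le\max_{e:\,p_e>0}|\ip{a_e}{\phi}|
\qquad\text{for every }\phi\in\mathbb{R}^V .
\end{equation}

\subsection{Correction and Sampling}

An error that is small in this sense can be removed by slightly changing
every weight.

\begin{lemma}\label{lem:correct}
If $\|g\|_w\le t$, then $g=A\rho$ for some $\rho$ with
$|\rho_e|\le2tw_e$ for all $e$.
\end{lemma}
\begin{proof}
By the separating hyperplane theorem, it suffices to show that
$\ip{g}{y}\le2t\sum_ew_e|\ip{a_e}{y}|$ for all real $y$. For
$y\in\{-1,0,1\}^V$ this holds because
$\ip{a_e}{y}^2\le2|\ip{a_e}{y}|$. For general $y$, let $y^s_v$ be the sign
of $y_v$ if $|y_v|>s$, and $0$ otherwise. Then $y=\int_0^\infty y^s\,ds$
and $|\ip{a_e}{y}|=\int_0^\infty|\ip{a_e}{y^s}|\,ds$, so the inequality
follows by integration.
\end{proof}

\begin{lemma}\label{lem:sample}
Let $p$ be flat. Put each edge $e$ of its support into $F$ independently
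with probability $\pi_e$, where $M(\pi)\preceq kM(p)$ and $k\ge\lambda$.
Then \whp{}
\[
M(F)=M(\pi)\pm O(\sqrt{k\lambda})M(p)
\qquad\text{and}\qquad
\|A(F-\pi)\|_p=O(\sqrt{k\lambda}).
\]
\end{lemma}
\begin{proof}
After normalizing by $M(p)$, the terms $(F_e-\pi_e)M_e$ have norm $O(1)$
and total variance $O(k)$. The first claim follows from~\ref{p:conc}.

For the second, write $Q=Q(p)$ and $\phi=Q^+A(F-\pi)$. For an edge $f$ in
the support,
$\ip{a_f}{\phi}=\sum_e(F_e-\pi_e)\,a_f^\top Q^+a_e$. By flatness each term
is $O(1)$, and the variance is at most $a_f^\top Q^+Q(\pi)Q^+a_f=O(k)$.
Apply Bernstein's inequality for each $f$, and then~\eqref{eq:flow}.
\end{proof}

\section{Semi-Asymmetric Edge Coloring}

We first state the three components of the algorithm. In the first two,
$K$ is a fixed power of $\lambda$ with $K\ge\lambda^{20}$, and the network
has at most $n+1$ vertices and degree at most $n$.

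\myparagraph{Semi-Asymmetric Batching}
The first component reads a subnetwork in batches that fit in memory. Each
batch resembles the whole subnetwork, and degree errors do not accumulate
from batch to batch.

\begin{theorem}\label{thm:batch}
Let $H$ be an $R$-regular subnetwork given by slot lists, where $R>K$ and
$p=H/R$ is flat. In $\Ot(NR)$ time and $\Ot(N)$ words, one can generate
the parts $H_1,H_2,\dots,H_{R/D}$ of a partition of $H$ one at a time, for
some $D\in(K/2,K]$, so that \whp{}, for all $i$,
\[
M(H_i)=(1\pm\eps)D\,M(p)
\qquad\text{and}\qquad
\|A(H_1+\dots+H_i)-iD\one\|_p\le\lambda^{15}.
\]
\end{theorem}

\myparagraph{Semi-Asymmetric Peeling}
The second component turns almost all of a robust subnetwork into perfect
matchings. In doing so it can also use up an arbitrary sparse regular
subnetwork $C$.

\begin{theorem}\label{thm:peel}
Let $H$ be a robust $R$-regular subnetwork given by slot lists, where
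$R\ge K\lambda^2$. Let $C$ be a regular subnetwork of degree at most
$\eps K$ that is stored in memory and edge-disjoint from $H$. One can
output, \whp{}, disjoint perfect matchings of $H\cup C$ so that the
remaining edges are stored in memory and form a regular subnetwork of $H$
of degree at most $K$. This takes $\Ot(N)$ words, $\Ot(R)$ matching calls,
and $\Ot(NR)$ further time.
\end{theorem}

\myparagraph{Decomposition into Robust Subnetworks}
The third component brings any simple graph of large degree into this
form. Let $T=\lambda^{24}$.

\begin{theorem}\label{thm:decomp}
Suppose that $r\ge\lambda^{60}$. One can construct, \whp{}, a sequence of
$r$-regular networks, with at most $n+1$ vertices each and $\Ot(m/\Delta)$
vertices in total, with two properties.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item If the networks are factorized in order, one perfect matching at a
time, then a proper $r$-edge-coloring of $G$ can be written as the
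matchings arrive.
\item Each network is the disjoint union of a robust bipartite $T$-regular
subnetwork $B$ and a robust $(r-T)$-regular subnetwork, both given by slot
lists.
\end{enumerate}
The construction and the output take $\Ot(n)$ words, one matching call per
network, and $\Ot(m)$ further time.
\end{theorem}

Sections~\ref{sec:batch}--\ref{sec:decomp} prove these theorems, and
Section~\ref{sec:final} combines them.

\subsection{Semi-Asymmetric Batching}\label{sec:batch}

We halve $H$ recursively. Splitting along an Euler tour would balance the
degrees, but would require a bit per edge. Splitting by a hash function
needs no such bits, but leaves degree errors of order $\sqrt R$, which may
far exceed the degree of a batch. Our method starts from a hashed split
and corrects it by reversing whole groups of decisions at a time.

\myparagraph{Representation}
A node at depth $j$ of the recursion has an edge set $F$ and a
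\emph{nominal degree} $R'=R/2^j$. It is a leaf if $R'\le K$, and the
leaves are the batches. We show inductively that
$M(F)=(1\pm\eps)R'M(p)$.

To split a node, pair up consecutive slots in every list. A sign $\xi_i$
decides which slot of pair $i$ goes to the left child, and the other goes
to the right. The lists of the children are half as long. We will be able
to compute $\xi_i$ from the \emph{index} $i$ alone, so reading a slot of a
child requires reading only one slot of its parent.

If pair $i$ holds $e$ and $e'$, let $v_i=a_e-a_{e'}$ and
$W_i=M_e-M_{e'}$, where a blank contributes zero. The degree vectors of
the two children differ by $\sum_i\xi_iv_i$, and their matrices differ by
$\sum_i\xi_iW_i$. Since $e$ and $e'$ share an end, $v_i$ has at most two
nonzero entries.

\myparagraph{Algorithm}
At the start, use Lemma~\ref{lem:sample} with $\pi=\lambda^2p$ to obtain a
weighting $\tilde p$ on $\Ot(N)$ edges of $H$ with
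$Q(\tilde p)=(1\pm\frac12)Q(p)$. Let $\Lambda=\lambda^{14}$.

At each node, draw a fresh $O(\lambda)$-wise independent hash function. It
gives pair $i$ three independent values: a uniform sign $\chi_i$, a
uniform bucket out of $\Theta(N\Lambda)$, and a level in
$\{1,\dots,\lambda+1\}$. Level $\ell$ has probability
$q_\ell=2^{-\min(\ell,\lambda)}$. We add an empty level $\lambda+2$, with
$q_{\lambda+2}=0$. A \emph{group} $g$ consists of the pairs with a given
level and bucket. Let $F_g$ be the set of edges in these pairs, and define
\[
\bar v_g=\sum_{i\in g}\chi_iv_i,\qquad
U_\ell=q_\ell\sum_iv_iv_i^\top+\Lambda Q(\tilde p),\qquad
\widehat U_\ell=\sum_{g\text{ at level }\ell}\bar v_g\bar v_g^\top
+\Lambda Q(\tilde p).
\]
These matrices have the same range as $Q(p)$, and that range contains
every $v_i$.

We store one sign $s_g$ per group and set $\xi_i=\chi_is_g$ for $i\in g$.
The signs are chosen level by level, with each level biased to cancel the
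noise of the previous one. Put $\nu_0=0$. For $\ell=1,\dots,\lambda+2$:
\begin{enumerate}[itemsep=1pt]
\item Compute $\phi_\ell=\widehat U_\ell^+\nu_{\ell-1}$.
\item For each group $g$ at level $\ell$, independently draw
$s_g\in\{\pm1\}$ with mean $\beta_g=-\ip{\bar v_g}{\phi_\ell}$.
\item Set $\nu_\ell=\sum_{g\text{ at level }\ell}(s_g-\beta_g)\bar v_g$.
\end{enumerate}

\myparagraph{Analysis}
We need three properties of the hash function, which are proved in
Appendix~\ref{app:hash}.

\begin{lemma}\label{lem:hash}
The following hold \whp{} for every level $\ell$ and every group $g$ at
that level:
\[
\text{(a) }\widehat U_\ell=(1\pm\tfrac12)U_\ell,\qquad
\text{(b) }\bar v_g^\top U_\ell^+\bar v_g=O(\lambda^6/\Lambda),\qquad
\text{(c) }M(F_g)\preceq O(1/\Lambda)M(F).
\]
\end{lemma}

Fix such a hash function. We have $U_\ell\preceq2U_{\ell+1}$ for all
$\ell\le\lambda+1$. For $\ell\le\lambda$ this is because
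$q_\ell\le2q_{\ell+1}$. For $\ell=\lambda+1$ it is because
$q_\ell\le1/R$ and
$\sum_iv_iv_i^\top\preceq2Q(H)\preceq4RQ(\tilde p)$. By (a),
$\widehat U_\ell\preceq6\widehat U_{\ell+1}$.

Let $u$ be a fixed vector. Given the signs before level $\ell$, the
quantity
\[
\ip{u}{\phi_{\ell+1}}=\sum_{g\text{ at level }\ell}
(s_g-\beta_g)\ip{\bar v_g}{\widehat U_{\ell+1}^+u}
\]
is a sum of independent centered terms. Its squared coefficients sum to at
most
$u^\top\widehat U_{\ell+1}^+\widehat U_\ell\widehat U_{\ell+1}^+u
\le12\,u^\top U_{\ell+1}^+u$. We apply Hoeffding's inequality with
$u=\bar v_g$ for groups $g$ at level $\ell+1$, using (b). We also apply it
with $u=a_e$ for $e\in H$, for which flatness gives
$a_e^\top U_{\ell+1}^+a_e=O(1/\Lambda)$. Thus \whp{}, at every level,
\begin{equation}\label{eq:bias}
|\beta_g|=O\bigl(\sqrt{\lambda^7/\Lambda}\bigr)\le\lambda^{-3}
\qquad\text{and}\qquad
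|\ip{a_e}{\phi_\ell}|=O\bigl(\sqrt{\lambda/\Lambda}\bigr).
\end{equation}
In particular, the means in Step~2 lie in $[-1,1]$.

We now bound the degree error. The definitions give
\[
\sum_{g\text{ at level }\ell}s_g\bar v_g
=\nu_\ell-\bigl(\widehat U_\ell-\Lambda Q(\tilde p)\bigr)\phi_\ell
=\nu_\ell-\nu_{\ell-1}+\Lambda Q(\tilde p)\phi_\ell .
\]
Since $\nu_0=\nu_{\lambda+2}=0$, summing over the levels yields
$\sum_i\xi_iv_i=\Lambda Q(\tilde p)\sum_\ell\phi_\ell$. By \eqref{eq:flow}
and \eqref{eq:bias}, $\|\sum_i\xi_iv_i\|_p\le\Lambda$. The error
$AF-R'\one$ is zero at the root. At a child it is half the parent's error
plus or minus $\frac12\sum_i\xi_iv_i$. Its $\|\cdot\|_p$ value is
therefore at most $\Lambda$ at every node. A prefix of the leaves is a
union of at most $\lambda$ nodes, so its error is at most
$\lambda\Lambda=\lambda^{15}$.

For the spectral error, let $\overline W_g=\sum_{i\in g}\chi_iW_i$, so
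that $-M(F_g)\preceq\overline W_g\preceq M(F_g)$. By \eqref{eq:bias},
$\sum_g\beta_g\overline W_g=\pm\lambda^{-3}M(F)$. Now normalize by $M(F)$.
If $-Z\preceq W\preceq Z$, then $W=Z^{1/2}JZ^{1/2}$ with $\|J\|\le1$, and
hence $W^2\preceq\|Z\|Z$. With (c), this gives
$\|\sum_g\overline W_g^2\|=O(1/\Lambda)$. Matrix Azuma bounds
$\|\sum_g(s_g-\beta_g)\overline W_g\|$ by $O(\sqrt{\lambda/\Lambda})$.
Each child therefore has matrix $(1\pm2\lambda^{-3})M(F)/2$. Over at most
$\lambda$ splits the relative error is $O(\lambda^{-2})\le\eps$, which
completes the induction.

\myparagraph{Work and Memory Usage}
We can multiply a vector by $\widehat U_\ell$ with two scans of the node's
lists and one accumulator per group. By (a) and~\ref{p:sdd}, a sparsifier
of $U_\ell$ is a constant-factor preconditioner for $\widehat U_\ell$.
Hence $O(\lambda)$ iterations compute $\phi_\ell$ to any prescribed
inverse-polynomial accuracy. Such accuracy suffices in the bounds above,
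because a vector $y\in\{-1,0,1\}^V$ either has $y^\top Q(p)y\ge1/R$ or is
exactly orthogonal to every $v_i$.

Reading a slot takes at most $\lambda$ hash evaluations and sign lookups.
A node therefore takes $\Ot(NR')$ time, and the whole recursion takes
$\Ot(NR)$. We traverse it depth-first and store $\Ot(N)$ words for each
node on the current path. This proves Theorem~\ref{thm:batch}.

\subsection{Semi-Asymmetric Peeling}\label{sec:peel}

A perfect matching of the pool might contain all the edges of a sparse
cut, even if it is random and has uniform marginals. To prevent this, we
choose the matching inside a small random sample of the pool. The sample
limits what one step can do to a cut, and nearly uniform marginals control
the effect of many steps.

\myparagraph{Algorithm}
Let $p=H/R$ and $k=\lambda^4$. We maintain a pool $P\subseteq H$, the
unused part of $C$, and a nominal degree $d$. Initially $P$ is empty and
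$d$ is the degree of $C$. For each batch from Theorem~\ref{thm:batch}, we
\emph{load} the batch into $P$ and add $D$ to $d$. We then repeat the
following \emph{step} while $d>K$.
\begin{enumerate}[itemsep=1pt]
\item Put each edge of $P$ into $F$ independently with probability $k/d$.
\item Use~\ref{p:mwu} to find a list of perfect matchings of $F\cup C$ in
which each edge of $F$ has frequency $(1\pm2\eps)/k$ and each edge of $C$
has frequency at least $1/(4K)$.
\item Output a uniformly random matching $I$ from the list, delete it from
$P\cup C$, and decrease $d$ by one.
\end{enumerate}
The sequence of values of $d$ is deterministic, and $K<d\le2K$ at every
step. The batches do not depend on the steps, so we condition on their
satisfying Theorem~\ref{thm:batch}. We show that \whp{} every step starts
with
\begin{equation}\label{eq:inv}
M(P)=(1\pm\gamma/8)\,d\,M(p).
\end{equation}

\myparagraph{Feasibility of a Step}
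Assume \eqref{eq:inv}. Every earlier step lowered each degree by exactly
one, so $\|A(P+C)-d\one\|_p\le\lambda^{15}$. Since
$\sqrt{\lambda/k}=o(\eps)$, Lemma~\ref{lem:sample} gives \whp{}
\begin{equation}\label{eq:sample}
M(F)/k=M(P)/d\pm\eps M(p)
\qquad\text{and}\qquad
\|A(F/k+C/d)-\one\|_p\le\eps/4 .
\end{equation}
In particular, $Q(F/k)\succeq Q(p)/2$. Lemma~\ref{lem:correct} with
$w=F/k$ now yields a weighting $x$ of $F\cup C$ with $Ax=\one$, such that
$x_e=(1\pm\eps)/k$ on $F$ and $x_e=1/d$ on $C$. For every proper odd set
$X$,
\[
x(\delta(X))\ge(1-\eps)(1-\gamma/8-\eps)(1+\gamma/2)\ge1 .
\]
By~\ref{p:edmonds}, $x$ is a convex combination of perfect matchings. So
\ref{p:mwu} with $\theta=\eps/(4K)$ finds the required list. The algorithm
does not need to compute $x$.

\myparagraph{Stability of the Pool}
Let $Y=M(I\cap P)$. Condition on the past and on a sample $F$ satisfying
\eqref{eq:sample}. Then
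\[
0\preceq Y\preceq M(F)\preceq2kM(p),\qquad
\mathbb{E}Y=(1\pm2\eps)M(F)/k=M(P)/d\pm5\eps M(p).
\]
Consider the error $\mathcal{E}=M(P)-dM(p)$. It starts at
$\pm\eps KM(p)$, and a load changes it by $\pm\eps KM(p)$. A step replaces
it by
\[
(1-1/d)\,\mathcal{E}\ \pm\ 5\eps M(p)\ -\ (Y-\mathbb{E}Y).
\]
Fix a step, unroll this recurrence up to it, and normalize by $M(p)$. A
term introduced $s$ steps earlier is multiplied by a deterministic factor
of at most $(1-1/(2K))^s$. There are three kinds of terms.
\begin{itemize}[itemsep=1pt]
\item Every load except the first two is followed by at least $K/2-1$
steps. The initial error and the loads therefore contribute $O(\eps K)$.
\item The terms $\pm5\eps M(p)$ contribute at most $10\eps K$.
\item The terms $Y-\mathbb{E}Y$ are martingale differences of norm at most
$2k$. By matrix Azuma, they contribute $O(k\sqrt{K\lambda})\le\eps K$
\whp{}.
\end{itemize}
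Thus $\mathcal{E}=\pm O(\eps K)M(p)$, with an absolute constant. This
implies \eqref{eq:inv} when $c_2$ is small enough. A union bound shows
that \whp{} there is no first step at which \eqref{eq:inv} fails.

\myparagraph{Termination, Work and Memory Usage}
At the end, all of $H$ has been loaded and only perfect matchings have
been removed. The remaining edges therefore form a regular subnetwork of
degree $d\le K$. There are at least $R-K\ge K\lambda^2/2$ steps, and each
removes any surviving edge of $C$ with probability at least $1/(4K)$. So
\whp{} no edge of $C$ remains.

Taking traces in \eqref{eq:inv} shows that $|P|=O(NK)=\Ot(N)$. There are
$O(R)$ steps, each using $\Ot(1)$ matching calls and $\Ot(N)$ further
time. This proves Theorem~\ref{thm:peel}.

\subsection{Decomposition into Robust Subnetworks}\label{sec:decomp}

Add $r-\deg(v)\ge1$ half-edges at every vertex $v$ of $G$. Since $G$ is
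simple, every nonempty set $X$ then satisfies
\begin{equation}\label{eq:cut}
|\delta(X)|\ge|X|\cdot\max\{1,\ r+1-|X|\}\ge r .
\end{equation}
We call $S$ a \emph{blossom} if $|S|\ge3$ is odd and
$|\delta(S)|\le(1+\gamma)r$. These are the odd sets with too little slack,
and we factorize them separately.

\myparagraph{Finding the Blossoms}
For $3\le|S|\le r-1$, inequality \eqref{eq:cut} gives
$|\delta(S)|\ge2(r-1)$. Hence a blossom has $r\le|S|\le(1+\gamma)r$. Each
of its vertices has a half-edge. It follows that at most $\gamma r$ edges
of $G$ leave $S$, and that each vertex of $S$ meets at most $\gamma r+1$
edges of $\delta(S)$. Each vertex of $S$ therefore has at least
$(1-2\gamma)r$ neighbors in $S$.

Fix $c\in S$. A vertex of $S$ has at least $(1-5\gamma)r$ common neighbors
with $c$, while a vertex outside $S$ has at most $2\gamma r$. So $S$ is
exactly the set of vertices having at least $r/2$ common neighbors with
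$c$. In particular, distinct blossoms are disjoint.

To find them, sample each vertex of degree at least $r/2$ with probability
$\Theta(\lambda/r)$. The sample has size $O(\lambda(1+m/r^2))$ and meets
every blossom \whp{}. For each sampled vertex, we compute and test the
candidate set in $O(\min\{r^2,m\})$ time. This takes $\Ot(m)$ time and
$O(n)$ words in total.

\myparagraph{The Outer Network}
Starting from $G$, contract every blossom and discard its internal edges.
Next, greedily divide the vertices whose degree in $G$ is at most
$\gamma r/2$ into sets of total degree between $\gamma r/2$ and
$\gamma r$, allowing one set to be smaller. Contract each set, and
represent an edge inside it by a half-edge. We call the contracted
vertices of both kinds \emph{light}, and the others \emph{ordinary}.
Finally, add half-edges to make the network $r$-regular.

The result has $O(1+m/(\gamma r))=\Ot(m/\Delta)$ vertices. A light vertex
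has at most $\gamma r$ two-ended edges. The ordinary vertices induce a
simple graph, and each of them has a half-edge.

\myparagraph{The Inner Networks}
For a blossom $S$, we have $|\delta(S)|\equiv r|S|\equiv r\pmod2$. Choose
$|\delta(S)|-r\le\gamma r$ half-edges at distinct vertices of $S$ and join
them in pairs. Attach the other $r$ edges of $\delta(S)$ to a new vertex,
the \emph{apex}. Together with the edges of $G$ inside $S$, this gives a
closed $r$-regular network. Since $S$ spans $\Omega(r^2)$ edges of $G$,
the inner networks have $O(m/r)$ vertices in total.

None of these networks is built explicitly. We store the vertex maps,
prefix sums of degrees within the contracted sets, the joined half-edges,
and the $O(n)$ edges that leave blossoms. From this data and the adjacency
arrays, we can read any slot in $\Ot(1)$ time. An edge at the apex is
listed at its other end, and any other edge at its lower-numbered end.

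\myparagraph{Writing the Colors}
We factorize the outer network first, giving its $i$-th perfect matching
color $i$. This properly colors all edges of $G$ that are not inside a
blossom. The edges leaving any one blossom receive distinct colors, and we
store these colors.

Each perfect matching of an inner network contains exactly one edge at the
apex. If this is an edge of $G$, the matching takes that edge's stored
color. Otherwise it takes a color that appears on no edge leaving the
blossom and has not yet been used in this network. We write the color on
those edges of the matching that are edges of $G$ inside the blossom. The
resulting coloring is proper, which establishes part (i) of
Theorem~\ref{thm:decomp}.

\myparagraph{Reserving a Bipartite Subnetwork}
Appendix~\ref{app:weights} proves the following lemma.

\begin{lemma}\label{lem:weights}
In the outer network and in every inner network, the uniform weighting
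$1/r$ is flat and gives $\delta(X)$ weight at least $1+\gamma$ for every
proper odd set $X$. Moreover, in $\Ot(Nr)$ time and $\Ot(N)$ words one can
find \whp{} a weighting $z$, evaluable in $\Ot(1)$ time per edge, such
that:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item its support is bipartite, $z_e\le\lambda^{-28}$ for all $e$, and
$Az\le2\cdot\one$;
\item it is flat, and $z(\delta(X))\ge3/2$ for every proper odd set $X$;
\item $\|Az-\one\|_z\le1/100$.
\end{enumerate}
\end{lemma}

Let $E$ be the edge set of one of the networks. Independently for each
edge $e$, put $e$ into $F_1$ with probability $0.9Tz_e$, into $F_2$ with
probability $0.2Tz_e$, and otherwise into neither. Applying
Lemma~\ref{lem:sample} to each set gives \whp{}
\[
M(F_1)=(0.9\pm0.01)TM(z),\qquad M(F_2)=(0.2\pm0.01)TM(z),
\]
and $\|T\one-A(F_1+F_2/2)\|_z\le T/50$. The same error is thus less than
$1/4$ when measured by $\|\cdot\|_{F_2}$. By Lemma~\ref{lem:correct}, some
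$x\in[0,1]^{F_2}$ satisfies $A(F_1+x)=T\one$.

The incidence matrix of a bipartite subnetwork is totally unimodular, so
$x$ can be taken to be integral. Hence there is a $T$-regular $B$ with
$F_1\subseteq B\subseteq F_1\cup F_2$. The degrees in $F_1\cup F_2$ are
$O(T)$ \whp{}, so Tutte's reduction~\cite{tutte} finds $B$ with one
matching call.

Since $M(B)/T\succeq0.89M(z)$, the proper odd cuts of $B$ have at least
$1.3T$ edges. Also,
\[
M(B)\preceq2TM(z)\preceq2\lambda^{-4}M(E),
\quad\text{so}\quad
\frac{M(E\setminus B)}{r-T}\succeq(1-2\lambda^{-4})\frac{M(E)}{r}.
\]
The proper odd cuts of $E\setminus B$ therefore have at least
$(1+\gamma/2)(r-T)$ edges. Appendix~\ref{app:weights} proves flatness with
constant $60$ in place of $100$, which covers the losses in both spectral
bounds. So $B$ and $E\setminus B$ are robust. We store $B$, and obtain
slot lists for $E\setminus B$ by treating the edges of $B$ as blanks. This
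proves Theorem~\ref{thm:decomp}.

\subsection{The Coloring Algorithm}\label{sec:final}

\myparagraph{Algorithm}
If $r<\lambda^{60}$, the graph has $\Ot(n)$ edges and we color it in
memory in $O(m\Delta\log n)=\Ot(m)$ time~\cite{gabow85}. Otherwise we
apply Theorem~\ref{thm:decomp} and factorize each network in three phases.
\begin{enumerate}[itemsep=1pt]
\item Apply Theorem~\ref{thm:peel} with $H=E\setminus B$, $C=\emptyset$
and $K=\lambda^{20}$. This leaves a regular subnetwork $C'$ of degree at
most $\lambda^{20}$.
\item Apply Theorem~\ref{thm:peel} with $H=B$, $C=C'$ and
$K=\lambda^{22}$. Its hypotheses hold because $T=K\lambda^2$ and
$\lambda^{20}\le\eps K$. This leaves a $d$-regular subnetwork of $B$ with
$d\le\lambda^{22}$.
\item The remaining subnetwork is bipartite and in memory. By K\H{o}nig's
theorem its two-ended edges have a proper $d$-coloring, which can be found
in near-linear time~\cite{cos}. Give the half-edges at each vertex the
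colors missing there.
\end{enumerate}

\myparagraph{Work and Memory Usage}
A network with $N$ vertices takes $\Ot(N)$ words, $\Ot(r)$ matching calls
on $\Ot(N)$ edges each, and $\Ot(Nr)$ further time. The values of $N$ sum
to $\Ot(m/\Delta)$. So the matching calls involve $\Ot(m)$ edges in total,
and by~\ref{p:matching} they take $\Ot(m\sqrt{m/\Delta})$ time. Everything
else takes $\Ot(m)$ time. Since $m/\Delta\le n$, this proves
Theorem~\ref{thm:main}.

\section{Related Work}

With unrestricted memory, Assadi et al.~\cite{nearlinear} compute a
$(\Delta+1)$-edge-coloring in near-linear time. Recent papers place the
problem in RNC and quasi-NC~\cite{rnc,workspan}, and obtain near-linear
work with polylogarithmic span~\cite{parallel}. The usual simulation of
depth by space turns a quasi-NC algorithm into a polylogarithmic-space
algorithm, but gives only a quasipolynomial time bound. Among these works,
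the closest to ours in outline is~\cite{rnc}, which also splits a general
graph recursively into balanced subgraphs and extracts most color classes
as matchings. Assadi~\cite{assadi} earlier peeled random matchings to
obtain $\Delta+O(\log n)$ colors.

Edge coloring with little memory has mainly been studied in the
W-streaming model~\cite{bs,ccz,gs}. That model has the same write-only
output as ours, but allows just one pass over the edges. Our algorithm
rereads the input and relies on random access to list its batches quickly.

Several of our ingredients come from earlier work. Splitting a
factorization problem along a tight odd cut is classical in matching
theory~\cite{edmonds,seymour}. Ferber and Jain~\cite{fj} factorize
pseudorandom graphs by absorbing a sparse remainder into a regular
bipartite graph and then factorizing the bipartite graph that is left. Our
last two phases follow their plan.

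Lemma~\ref{lem:sample} is a form of leverage-score sampling~\cite{ss}.
Sparsification that preserves degrees was developed by Chu et
al.~\cite{chu}, and electrical corrections are used for that purpose
in~\cite{eulerian}. The signed groups in Section~\ref{sec:batch} form a
sparse subspace embedding in the sense of Clarkson and Woodruff~\cite{cw}.
Doron et al.~\cite{dmvz} use trace moments to sparsify with bounded
independence, as we do in Appendix~\ref{app:hash}.

\section{Conclusion}

We have shown that a simple graph can be edge-colored with $\Delta+1$
colors in randomized polynomial time, using $\Ot(n)$ writable words and a
write-once output. The only part of the algorithm that exceeds near-linear
time is weighted matching on sparse graphs. An almost-linear-time
algorithm for minimum-weight perfect matching with polynomially bounded
weights would therefore give $m^{1+o(1)}$ time with $n^{1+o(1)}$ words. It
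remains open whether near-linear work, polylogarithmic depth and $O(n)$
words can be achieved together.

\appendix

\section{Hashing the Pairs}\label{app:hash}

We prove Lemma~\ref{lem:hash}, first for a fully random hash function and
then for bounded independence.

\myparagraph{Full Independence}
Let $t=\lambda^3$. Each assertion in this part fails with probability at
most $n^{O(1)}e^{-t}$. Fix a level $\ell$ and put
$\tau_i=v_i^\top U_\ell^+v_i$. Flatness gives $\tau_i=O(1/\Lambda)$, and
\[
q_\ell\sum_i\tau_i
=\tr\Bigl(U_\ell^+\,q_\ell\sum_iv_iv_i^\top\Bigr)\le N .
\]
For a group $g$ at this level, $\sum_{i\in g}\tau_i$ thus has mean
$O(1/\Lambda)$, and it is $O(t/\Lambda)$ by a Chernoff bound. Condition on
the levels and buckets. Then $(U_\ell^+)^{1/2}\bar v_g$ is a randomly
signed sum of vectors whose squared norms add up to $O(t/\Lambda)$. By the
vector form of Hoeffding's inequality, its squared norm is
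$O(t^2/\Lambda)$. This is (b).

For (a), matrix Bernstein over the choice of levels gives
\[
\sum_{i\text{ at level }\ell}v_iv_i^\top
=q_\ell\sum_iv_iv_i^\top\pm U_\ell/10 .
\]
Given the levels and buckets, the matrices $\bar v_g\bar v_g^\top$ are
independent, and their means add up to the left side. Normalize by
$U_\ell$, and replace a matrix by zero if it violates the bound in (b).
This changes the means by at most $n^{O(1)}e^{-t}$. The resulting terms
have norm and total variance $O(t^2/\Lambda)$. By matrix Bernstein, their
sum deviates from its mean by $O(\sqrt{t^3/\Lambda})=o(1)$. Hence
$\widehat U_\ell=(1\pm\frac14)U_\ell$.

For (c), flatness and the induction hypothesis $M(F)=(1\pm\eps)R'M(p)$
give $\tr(M(F)^+M_e)=O(1/R')$ for each $e\in F$. These traces add up to at
most $2N$. A Chernoff bound over the pairs gives
$\tr(M(F)^+M(F_g))=O(1/\Lambda+t/R')$. This is $O(1/\Lambda)$ because
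$R'>\lambda^{20}$, and (c) follows.

\myparagraph{Bounded Independence}
Each of the three final bounds has the form $\|Y\|\le u$, where
$u\ge1/n$. In (a), $Y$ is $\widehat U_\ell-U_\ell$ normalized by
$U_\ell$. In (b) and (c), it is the quadratic form or the trace, viewed as
a $1\times1$ matrix. In each case $\|Y\|\le n^{O(1)}$ always holds, and
$Y$ is a sum of terms that each depend on the hash values of at most two
pairs.

For $j=\Theta(\lambda)$, full independence gives
\[
\mathbb{E}\tr Y^{2j}\le Nu^{2j}+n^{O(j)}e^{-t}\le2Nu^{2j}.
\]
The left side is the same for a $4j$-wise independent hash function. By
Markov's inequality, such a function satisfies $\|Y\|\le2u$ with
probability at least $1-2N4^{-j}$. A union bound over the levels and
groups proves Lemma~\ref{lem:hash}.

\section{Weightings of the Outer and Inner Networks}\label{app:weights}

We prove Lemma~\ref{lem:weights}, with flatness constant at most $60$.
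Given signs $\sigma\in\{\pm1\}^V$, an edge is \emph{crossing} if it has
two ends and their signs differ.

\subsection{The Outer Network}

\myparagraph{A Criterion for Flatness}
Let $p$ be a weighting with $Ap=\one$, and let $h(u)$ be the weight of the
half-edges at $u$. Suppose that $h(u)\ge1/2$ for every light $u$. Suppose
also that the weight between an ordinary vertex and any other vertex $u$
is at most $h(u)$. We claim that $M_e\preceq8M(p)$ for all $e$.

Fix $y$ and let $\Phi$ be the quadratic form of either block of $M(p)$ at
$y$. A light vertex $v$ has $y_v^2\le2\Phi$. An ordinary vertex $v$ has
\[
y_v^2=\sum_{e\ni v}p_ey_v^2
\le h(v)y_v^2+\sum_{e=vu}p_e\bigl(2(y_v\pm y_u)^2+2y_u^2\bigr)\le2\Phi ,
\]
where the sign is that of the chosen block. So
$(y_u\pm y_v)^2\le8\Phi$ for all $u$ and $v$, and the claim follows.

\myparagraph{The Uniform Weighting}
The weighting $1/r$ meets the criterion. Let $X$ be a proper odd set. If
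all its vertices are ordinary, then it is not a blossom, so
$|\delta(X)|>(1+\gamma)r$. If it has at least two light vertices, their
half-edges give $|\delta(X)|\ge2(1-\gamma)r$. If it has exactly one, then
applying \eqref{eq:cut} to its ordinary vertices gives
$|\delta(X)|\ge(1-\gamma)r+r-\gamma r$.

\myparagraph{The Weighting $z$}
Choose $\sigma$ uniformly at random. Start with weight $2/r$ on crossing
edges, $1/r$ on half-edges, and zero elsewhere. For an ordinary vertex
$v$, let $s_v$ be its number of ordinary neighbors, let $\mu_{vc}$ be its
number of edges to the light vertex $c$, and put
\[
f_v=\frac1r\sum_{c\text{ light}}\mu_{vc}\sigma_v\sigma_c .
\]
By Hoeffding's inequality, \whp{} $v$ has $s_v/2\pm O(\sqrt{r\lambda})$
crossing edges to ordinary vertices. Its weighted degree is then
$1-f_v\pm O(\sqrt{\lambda/r})$. Since $\sum_c(\mu_{vc}/r)^2\le\gamma$, we
also have $|f_v|\le1/100$ \whp{} when $c_1$ is small enough.

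Each ordinary vertex $v$ now cancels its term $f_v$. If $s_v\ge r/2$, it
adds $2f_v/s_v$ to each of its crossing edges to ordinary vertices.
Otherwise it spreads $f_v$ evenly over its half-edges and its crossing
edges to light vertices, of which there are at least $r/5$ together. No
weight changes by more than $0.1/r$.

An ordinary vertex $u$ is also affected by the additions of its neighbors.
Given the signs of the ordinary vertices, the total of these additions is
a linear combination of the signs of the light vertices. Each coefficient
has absolute value at most $\sum_v4\mu_{vc}/r^2\le4\gamma/r$, and the
absolute values add up to at most $4$. The total is therefore
$O(\sqrt{\lambda/r})$ \whp{}. So every ordinary vertex now has weighted
degree $1\pm\eta$, for a fixed $\eta=\Theta(\sqrt{\lambda/r})$.

Multiply the weights of all two-ended edges by $1-2\eta$. Then give the
half-edges at each vertex equal weights that make its degree exactly one.
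This defines $z$, and $Az=\one$ gives (c). Two-ended edges have weight at
most $2.1/r$, and half-edges have weight at most $3\eta+2/r$. Since
$r\ge\lambda^{60}$, this gives (a). Storing $O(1)$ numbers per vertex
suffices to evaluate $z$.

We have $h(v)\ge\eta$ for ordinary $v$ and $h(v)\ge1-2.1\gamma\ge0.9$ for
light $v$. So $z$ meets the criterion for flatness. A set $X'$ of at least
two ordinary vertices has
\[
z(\delta(X'))\ge|X'|\max\{\eta,\ 1-2.1|X'|/r\}\ge1.9 ,
\]
where we use the second term if $|X'|\le r/4$ and the first otherwise.
Adding one light vertex to $X'$ increases the cut by at least
$0.9-2.1\gamma>0$. A set with two light vertices has cut at least $1.8$.
This gives (b).

\subsection{The Inner Networks}

Sort the vertices of the blossom $S$ by their number of edges to the apex,
and give them alternating signs. Give the apex the less frequent sign, so
that $\ip{\sigma}{\one}=0$. Let $z$ be $2/r$ on crossing edges and zero
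elsewhere. Each vertex of $S$ is adjacent to all but at most $3\gamma r$
vertices of $S$ and has at most $\gamma r+1$ edges to the apex. So every
vertex, including the apex, has $(1/2\pm O(\gamma))r$ crossing edges. This
gives (a), and $\|Az-\one\|_\infty=O(\gamma)$. Below, $p$ denotes either
$z$ or the uniform weighting.

\myparagraph{Cuts}
For $Z\subseteq S$, the $p$-weight between $Z$ and $S\setminus Z$ is at
least
\begin{equation}\label{eq:dense}
|Z|\,(|S|-|Z|-7\gamma r)/r .
\end{equation}
For the uniform weighting this is immediate. For $z$, the complete
bipartite graph on the two sign classes of $S$ has at least
$|Z|(|S|-1-|Z|)/2$ edges across the cut, and at most $3\gamma r|Z|$ of
them are missing.

Let $X$ be a proper odd set. By taking its complement if necessary, we may
assume that $X\subseteq S$. The smaller of $X$ and $S\setminus X$ has
between $2$ and $|S|/2$ vertices. In this range, \eqref{eq:dense} is at
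least $3/2$.

\myparagraph{Flatness}
Let $e=uv$ be in the support of $p$, with $v\in S$. We greedily choose
$\lceil r/20\rceil$ edge-disjoint paths of length three from $u$ to $v$ in
the support. At each stage at most $3r/20$ edges have been used. The
vertex $u$ has at least $0.4r$ support edges to $S\setminus\{v\}$, so one
of them, say $uw$, is unused. The vertices $w$ and $v$ have at least
$0.4r$ common neighbors in the support; when $p=z$, note that they have
the same sign. Hence some common neighbor other than $u$ completes a path
of unused edges.

For each path, $a_e$ is a signed sum of the three vectors $a_f$ along it,
and the same holds for $b_e$. So $M_e\preceq3\sum_fM_f$, summed over the
path. Averaging over the paths gives $M_e\preceq60M(p)$. This completes
(b) and the claims about the uniform weighting.

\myparagraph{Degree Error}
Let $g=Az-\one$, and note that $\ip{g}{\sigma}=0$. Every $X\subseteq V$
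satisfies $z(\delta(X))\ge\min\{|X|,|V\setminus X|\}/5$. This follows by
applying \eqref{eq:dense} to the vertices of $S$ on the smaller side, or
from the degree of the apex if that side is the apex alone. Consequently,
\[
\Bigl|\sum_{v\in X}\sigma_vg_v\Bigr|
\le\|g\|_\infty\min\{|X|,|V\setminus X|\}
=O(\gamma)\,z(\delta(X)).
\]
Given $y\in\{-1,0,1\}^V$, let $X_1=\{v:\sigma_vy_v\ge1\}$ and
$X_0=\{v:\sigma_vy_v\ge0\}$. Then
$\sigma_vy_v=\one_{X_0}(v)+\one_{X_1}(v)-1$, and so
\[
|\ip{g}{y}|\le O(\gamma)\bigl(z(\delta(X_0))+z(\delta(X_1))\bigr)
=O(\gamma)\sum_ez_e|\ip{a_e}{y}|
\le O(\gamma)\,y^\top Q(z)y .
\]
This gives (c) and proves Lemma~\ref{lem:weights}.

\end{document}
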